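\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\Lag}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\half}{\tfrac12}

\title{Zangwill and Abadie Constraint Qualifications of First and Second Order Are Equivalent for Analytic Constraints up to a C$^1$ Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order constraint qualification of Zangwill type, which asks for exactly feasible parabolas, was proposed for problems with C$^1$ data in [V.I. Ivanov, arXiv:1408.2614]. It implies the second-order Abadie qualification [Y.-B. Xiao, N.V. Tuyen, J.-C. Yao and C.-F. Wen, arXiv:1710.03989], but it fails even on a circle.

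We prove that for analytic constraints the gap is only a matter of coordinates. After one C$^1$ change of variables, which preserves the second-order Karush--Kuhn--Tucker conditions, the two qualifications are equivalent in every nonzero direction of the linearizing cone. The first-order qualifications are also equivalent up to a C$^1$ change of variables. For C$^2$ constraints with a local error bound, one change of variables gives the Zangwill qualifications of both orders and places the whole linearizing cone, near its vertex, inside the feasible set. For C$^3$ constraints with a local error bound we find the critical H\"older exponents of the derivative of the change of variables: $1$ for the first-order qualification, $1/2$ for the second-order one, and $(\sqrt5-1)/2$ for the inclusion of the cone.
\end{abstract}

\section{Introduction}

Does a constraint qualification tell us something about a problem, or only about the coordinates in which the problem is written? The Karush--Kuhn--Tucker (KKT) conditions do not depend on the coordinates. Several of the hypotheses under which they are proved do.

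A constraint qualification (CQ) usually requires that the solutions of the linearized constraints can be followed inside the feasible set. Abadie \cite{aba} follows them by sequences and Zangwill \cite{zan} by segments. At second order, McCormick \cite{mcc} used twice differentiable arcs. Sequences were used by Kawasaki \cite{kaw} and, for vector problems, by Aghezzaf and Hachimi \cite{agh}. Ginchev and Ivanov \cite{gin} showed that second-order necessary conditions need only C$^1$ data with second-order directional derivatives. For such data Ivanov \cite{iva} introduced a second-order CQ of Zangwill type, in which the curves are parabolas. He applied it to the problem

\bigskip\noindent
Minimize $\quad f(x)\quad$ subject to $\quad g(x)\leqq 0$,\hfill (VP)
\bigskip

\noindent
where $f$ and $g$ map an open subset of $\R^s$ into $\R^n$ and $\R^m$. Xiao, Tuyen, Yao and Wen \cite{xia} proved that this CQ implies the second-order Abadie CQ and that the latter suffices for the optimality conditions. The converse implication is false at both orders. A circle, described by two inequalities, satisfies the Abadie conditions and contains neither a segment nor an arc of a parabola.

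A circle can be straightened by the inverse function theorem. Changes of variables of this kind are used under rank assumptions by Janin \cite{jan} and Mascarenhas \cite{mas}, and for generic families of constraints by Hamada, Hayano and Teramoto \cite{ham}. Much weaker than constant rank is the local error bound, which follows from most of the standard CQ; see \cite{and}. It determines the first- and second-order tangent sets \cite{moh}, but the feasible set may have cusps and parts of different dimensions. The closest geometric results known to us are due to Rataj and Zaj\'\i\v cek \cite{rat} and Lytchak \cite{lyt}. They describe sets of positive reach in C$^{1,1}$ terms near points where the tangent cone has the dimension of the set. Also related is Ilmanen's lemma \cite{fat}, which inserts a C$^{1,1}$ graph between a semiconvex and a semiconcave one.

Here we make no assumption on ranks or dimensions. In Section \ref{s3} we show that the CQ of Zangwill and Abadie types coincide up to a C$^1$ change of variables for subanalytic C$^1$ constraints with a second-order expansion. At second order, one change of variables serves all nonzero directions. In Section \ref{s4} we assume a local error bound and Dini continuous gradients, and prove that the feasible set contains a diffeomorphic copy of the linearizing cone near its vertex. In Section \ref{s5} one system of quadratic inequalities shows that the critical exponents of smoothness in these results are exact. In particular, C$^{1,1}$ changes of variables are not enough, so even polynomial problems lead to the C$^1$ setting of \cite{gin,iva}. Section \ref{s6} applies the results to (VP).

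\bigskip
We now fix the notation. The reference point is $0$. Inactive constraints are assumed continuous and are omitted, so $g(0)=0$. We always assume that $g\in{\rm C}^1$ and put $a_i=\nabla g_i(0)$. All statements are local, and $S$ denotes the part of the feasible set in a small closed ball around $0$. The linearizing cone and its linear hull are
\[
L=\{d\mid a_id\le0,\ i=1,\dots,m\},\qquad V=L-L .
\]
For a subspace $E$, $\pi_E$ is the orthogonal projection onto $E$ and $\Ball_E(p,r)$ is an open ball in $E$. The letter $C$ denotes constants which may change from line to line.

\begin{definition}
The second-order directional derivative of a C$^1$ map $h$ is
\[
h''(0,d)=\lim_{t\to+0}2t^{-2}[h(td)-h(0)-t\nabla h(0)d].
\]
We say that $g$ satisfies Condition (Q) if
\[
g(x)=g(0)+\nabla g(0)x+\half q(x)+o(|x|^2),
\]
where $q$ is continuous and positively homogeneous of degree two.
\end{definition}

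Then $q(d)=g''(0,d)$. Every C$^2$ map satisfies (Q). For $d\in L$ put $K(d)=\{i\mid a_id=0\}$ and
\begin{align*}
A(d)&=\{z\mid td+\half t^2z\in S\text{ for all small }t>0\},\\
T(d)&=\{z\mid \liminf_{t\to+0}t^{-2}\dist(td+\half t^2z,S)=0\},\\
B(d)&=\{z\mid a_iz+g_i''(0,d)\le0,\ i\in K(d)\}.
\end{align*}
Under (Q) we have $A(d)\subset T(d)\subset B(d)$, and the last two sets are closed.

\begin{definition}[\cite{iva,xia}]
The Zangwill CQ holds in the direction $d\in L$ if $A(d)$ is dense in $B(d)$. The Abadie CQ holds in the direction $d$ if $T(d)=B(d)$.
\end{definition}

For $d=0$ we have $B(0)=L$, Condition (Q) is not needed, and these are the classical first-order CQ.

\begin{definition}
The constraints have a local error bound if there is $\kappa>0$ such that
\[
\dist(x,S)\le\kappa\max\{0,g_1(x),\dots,g_m(x)\}\quad\text{for all $x$ near }0.
\]
The gradient $\nabla g$ is Dini continuous if its modulus of continuity $\omega$ on a ball around $0$ satisfies $\int_0^1\omega(r)r^{-1}dr<\infty$.
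\end{definition}

Every H\"older continuous gradient is Dini continuous. Inserting $td+\half t^2z$ into the error bound gives the first-order Abadie CQ and, under (Q), the Abadie CQ in all directions.

\begin{definition}
A chart is a C$^1$ diffeomorphism $\Phi$ between neighbourhoods of $0$ with $\Phi(0)=0$ and $\nabla\Phi(0)=I$. It is admissible, with second-order term $\zeta$, if
\[
\Phi(y)=y+\half\zeta(y)+o(|y|^2),
\]
where $\zeta$ is continuous and positively homogeneous of degree two. A CQ holds in the chart $\Phi$ if it holds for the constraints $g\circ\Phi\leqq0$. The sets $A(d)$ and $B(d)$ of these constraints are denoted by $A_\Phi(d)$ and $B_\Phi(d)$.
\end{definition}

\section{Admissible charts and their gluing}\label{s2}

\begin{proposition}\label{inv}
Let $\Phi$ be an admissible chart with second-order term $\zeta$. If $h\in{\rm C}^1$ and $h''(0,d)$ exists, then
\begin{equation}\label{chain}
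(h\circ\Phi)''(0,d)=h''(0,d)+\nabla h(0)\zeta(d).
\end{equation}
If $g$ satisfies {\rm (Q)} and $d\in L$, then $B_\Phi(d)=B(d)-\zeta(d)$, and the Zangwill CQ in the direction $d$ in the chart $\Phi$ implies the Abadie CQ in this direction for $g$. For $d=0$ the last claim holds for every chart.
\end{proposition}

\begin{proof}
We have $\Phi(td+\half t^2z)=td+\half t^2(z+\zeta(d))+o(t^2)$. For $z=0$ this and the mean-value theorem give (\ref{chain}), and hence the formula for $B_\Phi(d)$. The same expansion gives $A_\Phi(d)+\zeta(d)\subset T(d)$, and it remains to take closures. For $d=0$ the expansion, with $\zeta(0)=0$, uses only $\nabla\Phi(0)=I$.
\end{proof}

The gradient of the Lagrange function vanishes at a KKT point. By (\ref{chain}), admissible charts therefore change neither the multipliers nor the second-order KKT conditions.

We need some facts about polyhedra. Let $d\in L$ and $B(d)\ne\emptyset$. Let $K_0(d)$ consist of those $i\in K(d)$ whose inequality is an equality on the whole of $B(d)$. The subspace parallel to the affine hull of $B(d)$ is
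\[
E(d)=\{z\mid a_iz=0,\ i\in K_0(d)\}.
\]
There are finitely many such subspaces. Each contains $E(0)=V$, because $B(d)+L\subset B(d)$. Suppose that $a_iw\le0$ for all $i\in K_0(d)$. A short step in the direction $w$ from a relative interior point of $B(d)$ stays in $B(d)$, so $w\in E(d)$. By compactness,
\begin{equation}\label{pin}
|w|\le C\max\big(\{0\}\cup\{a_iw\mid i\in K_0(d)\}\big),\qquad w\in E(d)^\perp .
\end{equation}
Let $g$ satisfy (Q) or belong to C$^{1,1}$. Then $a_ix\le C|x|^2$ on $S$. Since $S$ lies in a small ball, (\ref{pin}) with $d=0$ gives
\begin{equation}\label{flat}
|w|\le C_1|p|^2\quad\text{if }p\in V,\ w\in V^\perp,\ p+w\in S .
\end{equation}

Let $\mathcal P$ be the polyhedral cone of all $b\in\R^m$ for which the system $a_iz+b_i\le0$, $i=1,\dots,m$, is solvable. Its solution of least norm $z(b)$ is a piecewise linear, Lipschitz and positively homogeneous function of $b\in\mathcal P$. Under (Q) put $\zeta_0(y)=z(b)$, where $b$ is the point of $\mathcal P$ nearest to $q(y)$. If $z\in B(d)$, then $z+\lambda d$ solves the system with $b=q(d)$ for large $\lambda$. Hence
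\begin{equation}\label{zeta}
\zeta_0(d)\in B(d)\quad\text{if }d\in L\text{ and }B(d)\ne\emptyset .
\end{equation}
The map $\zeta_0$ is continuous and positively homogeneous of degree two. It is locally Lipschitz if $g\in{\rm C}^2$.

\begin{definition}
A gauge is a function $\rho(y)$, depending only on $|y|$, which is positive and smooth for small $y\ne0$ and satisfies
\[
\rho(y)=o(|y|),\qquad \|\nabla^j\rho(y)\|\le C\rho(y)|y|^{-j},\quad j=1,2.
\]
For a subspace $E$, a set $Z\subset E\setminus\{0\}$ and $c>0$, put $Z_c=\bigcup_{p\in Z}\Ball_E(p,c\rho(p))$.

A C$^1$ map $v$ on an open subset of $E\setminus\{0\}$ is small if $v=o(\rho)$ and $\nabla v=o(1)$ at $0$. It is $\alpha$-small, where $0<\alpha<1$, if
\begin{equation}\label{small}
|v|\le C\rho^{1+\alpha},\quad\|\nabla v\|\le C\rho^\alpha,\quad
\|\nabla v(p)-\nabla v(p')\|\le C|p-p'|^\alpha ,
\end{equation}
the last inequality being required when $[p,p']$ lies in the domain.
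\end{definition}

Since $\nabla\rho\to0$, we have $\rho(p')/\rho(p)\to1$ when $p\to0$ and $|p'-p|=O(\rho(p))$. For $j=1,2$, any function which is $o(|y|^j)$ is $o(\rho)$ for some gauge $\rho=o(|y|^j)$: multiply $|y|^j$ by a smooth factor which tends to zero slowly enough.

For $|p-p'|\ge\rho(p)/10$, the third inequality in (\ref{small}) follows from the second. For the other pairs it follows from $\|\nabla^2v\|\le C\rho^{\alpha-1}$, when this bound is available. A small map defined on a punctured neighbourhood of $0$ extends to a C$^1$ map with $v(0)=0$ and $\nabla v(0)=0$. If it is $\alpha$-small, the extension is of class C$^{1,\alpha}$.

Fix a smooth even probability density $\psi$ with compact support in $\Ball_E(0,1)$. For $\delta=c\rho$, $0<c\le1$, define the average at the scale $\delta$ by
\[
Mh(p)=\int_E h(p+\delta(p)\eta)\psi(\eta)\,d\eta .
\]
The operator $M$ reproduces affine maps. If $h$ is bounded and Borel, then $Mh$ is smooth for $p\ne0$. Differentiating the kernel, and using $\|\nabla\delta\|\le1$ and $\|\nabla^2\delta\|\le C/\delta$, we get
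\begin{equation}\label{avg}
\|\nabla^jMh(p)\|\le C\delta(p)^{-j}\sup_{\Ball_E(p,\delta(p))}|h|,\qquad j=0,1,2,
\end{equation}
with $C$ independent of $c$.

\begin{lemma}\label{pre}
Every continuous map $\zeta:\R^s\to\R^s$, positively homogeneous of degree two, is the second-order term of an admissible chart $\Phi_0$. If $\zeta$ is locally Lipschitz, we can arrange that $\Phi_0\in{\rm C}^{1,1/2}$ and
\[
\Phi_0(y)=y+\half\zeta(y)+O(|y|^3),\quad\nabla\Phi_0(y)=I+O(|y|),\quad\nabla^2\Phi_0(y)=O(|y|^{-1}).
\]
\end{lemma}

\begin{proof}
Put $\Phi_0=\id+\half M\zeta$, with the average at the scale $|y|^2$. The oscillation of $\zeta$ on the ball with centre $y$ and radius $|y|^2$ is $o(|y|^2)$, and it is $O(|y|^3)$ in the Lipschitz case. Apply (\ref{avg}) to $\zeta-\zeta(y)$. The H\"older estimate follows from the observation about (\ref{small}), with $\rho=|y|^2$.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
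Let $\E$ be a finite family of subspaces, each containing $V$. Let $\rho$ be a gauge and $\Phi_1$ a chart. For every $E\in\E$, let $Z^E\subset E\setminus\{0\}$ and let $v_E$ be a small map on $Z^E_1$ such that $\Phi_1+v_E$ maps $Z^E$ into $S$. Then there is a chart $\Phi=\Phi_1+o(\rho)$ such that $\Phi(p)\in S$ for all $p\in Z^E$ near $0$ which satisfy
\begin{equation}\label{away}
\dist(p,E')\ge\rho(p)\quad\text{for every }E'\in\E\text{ with }E\not\subset E'.
\end{equation}
If $\Phi_1\in{\rm C}^{1,\alpha}$ and all $v_E$ are $\alpha$-small, then $\Phi\in{\rm C}^{1,\alpha}$.
\end{lemma}

\begin{proof}
Let $Y^E$ be the set of $p\in Z^E$ satisfying (\ref{away}). Let $U^E(c)$ be the union of the open balls of $\R^s$ with centres $p\in Y^E$ and radii $c\rho(p)$. Average the indicator function of $U^E(1/4)$ in $\R^s$ at the scale $\rho/10$. Near $0$, the resulting function $\chi_E$ equals $1$ on $Y^E$, is supported in $U^E(2/5)$, and satisfies $\|\nabla^j\chi_E\|\le C\rho^{-j}$ for $j\le2$.

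Of two different subspaces, at least one is not contained in the other. Hence (\ref{away}) makes the sets $U^E(2/5)$ pairwise disjoint near $0$. Put
\[
\Phi(y)=\Phi_1(y)+\sum_{E\in\E}\chi_E(y)\,v_E(\pi_Ey).
\]
The map $v_E\circ\pi_E$ is defined on $U^E(1)$, so each term is C$^1$ for $y\neq0$. By the product rule it is small, and it is $\alpha$-small if $v_E$ is. On $Y^E$ we have $\Phi=\Phi_1+v_E$.
\end{proof}

\begin{remark}\label{gen}
Condition (\ref{away}) is void for $E=V$. Let $\rho=o(|y|^2)$ and $0\ne d\in L$. Then $\dist(td+\half t^2z,E')=\half t^2\dist(z,E')$. So, for every $z\in E$ outside finitely many proper subspaces of $E$, the point $td+\half t^2z$ satisfies (\ref{away}) for all small $t$.
\end{remark}

\section{Equivalence of the constraint qualifications for subanalytic constraints}\label{s3}

Subanalytic will mean globally subanalytic. Semialgebraic maps and restrictions of analytic maps to closed balls are subanalytic. We use the following facts from \cite{dri}. Sets defined from subanalytic sets by first-order formulas are subanalytic. Subanalytic set-valued maps have subanalytic selections. A subanalytic function of one variable has one-sided limits, possibly infinite. A continuous subanalytic map is H\"older continuous on compact sets.

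We also use Paw\l ucki's Puiseux theorem with parameters \cite{paw}. Together with analytic cell decomposition it gives the following statement. \emph{Let $W$ be open and let $Y$ be a subanalytic map on $(0,t_0)\times W$. For every $z_0$ outside a nowhere dense subset of $W$ there are an integer $k\ge1$, a rational $\theta$ and a map $R$, analytic near $(0,z_0)$, such that $Y(t,z)=t^\theta R(t^{1/k},z)$ for small $t>0$ and $z$ near $z_0$.}

\begin{theorem}\label{tame}
Let $g$ be subanalytic near $0$ and satisfy {\rm (Q)}.

{\rm (a)} The first-order Abadie CQ holds if and only if the first-order Zangwill CQ holds in some chart. This chart can be chosen of class {\rm C}$^{1,\alpha}$ for all $\alpha<1$.

{\rm (b)} There is one admissible chart $\Phi$ such that, for every nonzero $d\in L$, the Abadie CQ holds in the direction $d$ if and only if the Zangwill CQ holds in the direction $d$ in the chart $\Phi$. If also $g\in{\rm C}^3$, in particular if $g$ is analytic, then $\Phi$ can be chosen of class {\rm C}$^{1,\alpha}$ for all $\alpha<1/2$.
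\end{theorem}

\begin{proof}
The implications from Zangwill to Abadie are in Proposition \ref{inv}. We prove the converse ones together, assuming as we may that $L\ne\{0\}$. In (a) put $\zeta=0$, $\Phi_0=\id$, $\E=\{V\}$, and consider only $d=0$. In (b) put $\zeta=\zeta_0$, take $\Phi_0$ from Lemma \ref{pre}, let $\E$ consist of all $E(d)$, and consider $d\ne0$.

The map $\Psi(y)=y+\half\zeta(y)$ is subanalytic. For $E\in\E$ and $p\in E$, select subanalytically a point $\sigma_E(p)$ of $S\cap(\Psi(p)+E^\perp)$ nearest to $\Psi(p)$, whenever this set is nonempty.

1) \emph{Expansion of $\sigma_E$.} Fix a direction $d$ in which the Abadie CQ holds. If $B(d)=\emptyset$, there is nothing to prove. Otherwise put $E=E(d)$ and $p(t,z)=td+\half t^2z$. Let $W$ be the relative interior of $B(d)-\zeta(d)$. By (\ref{zeta}), $W$ is an open subset of $E$. We claim that, for $z$ near any point of a dense subset $W_0$ of $W\setminus\{0\}$ and for small $t$,
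\begin{equation}\label{pui}
\sigma_E(p(t,z))=p(t,z)+\half t^2\zeta(d)+t^\theta R(t^{1/k},z),
\end{equation}
where $R$ is analytic and $\theta>2$.

Select subanalytically a point $\sigma(y)\in S$ nearest to $\Psi(y)$, and put
\[
Y(t,z)=2t^{-2}\big(\sigma(p(t,z))-td\big)-\zeta(d).
\]
For $z\in W$ the Abadie CQ says that $t^{-2}\dist(\Psi(p(t,z)),S)$ has lower limit zero. This function of $t$ is subanalytic, so it tends to zero. Thus $Y(t,z)\to z$. By the Puiseux theorem, the convergence is in C$^1$ with respect to $z$ near every $z_0$ outside a nowhere dense set. For $z$ near $z_0$ and small $t$, the inverse function theorem gives $z'=z+o(1)$ with
\[
\pi_EY(t,z')=z+\pi_E\big(\zeta(d+\half tz)-\zeta(d)\big).
\]
This means that $\sigma(p(t,z'))-\Psi(p(t,z))\in E^\perp$, and this difference is $o(t^2)$. Hence $\sigma_E$ is defined at $p=p(t,z)$ and $w=\sigma_E(p)-\Psi(p)=o(t^2)$. A second application of the Puiseux theorem gives (\ref{pui}).

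In (a) we can take $\theta\ge4$, by (\ref{flat}). In (b) with $g\in{\rm C}^3$ we can take $\theta\ge3$. Indeed, then $\zeta(p)=t^2\zeta(d)+O(t^3)$. For $i\in K_0(d)$ we have $a_ip=0$ and $a_i\zeta(d)+q_i(d)=0$. Taylor's formula gives
\[
0\ge g_i(\sigma_E(p))=a_iw+O(t^3),
\]
and $w=O(t^3)$ by (\ref{pin}).

For fixed $t$, the map $z\mapsto p(t,z)$ is an affine bijection of $E$. Differentiating (\ref{pui}) with respect to $z$, we obtain, locally uniformly in $z$,
\begin{equation}\label{der}
\nabla(\sigma_E-\id)=O(t^{\theta-2}),\qquad\nabla^2\sigma_E=O(t^{\theta-4})\quad\text{at }p(t,z).
\end{equation}

2) \emph{Construction of the chart.} The constants and the exponent above depend on $d$ and $z$. We absorb them in the factor $\ell=|\log|p||$. Let $\Omega_E$ be the open set of small $p\in E\setminus\{0\}$ near which $\sigma_E$ is defined and of class C$^2$, and at which the following inequalities hold. Here $v_E=\sigma_E-\Phi_0$ and $j=0,1,2$.
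\[
\begin{array}{ll}
\text{In (a):}&\|\nabla^jv_E\|<\ell\,|p|^{2-j}.\\[2pt]
\text{In (b) with }g\in{\rm C}^3:&\|\nabla^jv_E\|<\ell\,|p|^{3-2j}.\\[2pt]
\text{In (b) otherwise:}&|\sigma_E-\Psi|<|p|^2/\ell,\quad\|\nabla(\sigma_E-\id)\|<1/\ell .
\end{array}
\]
In the first case take $\rho=|p|/\ell$; then $v_E$ is $\alpha$-small on $\Omega_E$ for all $\alpha<1$. In the second take $\rho=|p|^2/\ell$; then $v_E$ is $\alpha$-small for all $\alpha<1/2$. In the third, $v_E=o(|p|^2)$ and $\nabla v_E=o(1)$ on $\Omega_E$, so all $v_E$ are small for some gauge $\rho=o(|p|^2)$.

Apply Lemma \ref{glue} with $\Phi_1=\Phi_0$ and $Z^E=\{p\ne0\mid\Ball_E(p,\rho(p))\subset\Omega_E\}$. The resulting chart $\Phi$ does not depend on $d$ and has the stated smoothness. In (b) it is admissible with second-order term $\zeta$.

3) \emph{Feasible parabolas.} Let $d$ be as in the first step and $z_0\in W_0$. Use (\ref{pui}), (\ref{der}), Lemma \ref{pre} and the H\"older continuity of $\zeta$. They show that $p(t,z)\in\Omega_E$ for all $z$ in a neighbourhood of $z_0$ and all $t$ below a common positive bound. Since $\rho(p(t,z_0))=o(t^2)$, we get $p(t,z_0)\in Z^E$ for small $t$. By Remark \ref{gen}, $A_\Phi(d)$ contains $W_0$ minus finitely many proper subspaces of $E$. This set is dense in $B_\Phi(d)$.
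\end{proof}

The next example shows that smoothness cannot replace subanalyticity.

\begin{example}
Let $s=m=1$, $g(x)=e^{-1/x^2}\sin(1/x)$ and $g(0)=0$. The zeros of $g$ accumulate at $0$ from both sides, so $T(d)=B(d)=\R$ for every $d$. The set $S$ contains no nontrivial interval with endpoint $0$. Hence the Zangwill CQ fails in every direction and in every chart.
\end{example}

\section{Constraints with a local error bound}\label{s4}

Assume a local error bound. Let $x$ be a mean, with respect to a probability measure, of points $x'\in S$ near $0$ with $|x'-x|\le r$. Averaging the inequality
\[
g_i(x)\le g_i(x')-\nabla g_i(x)(x'-x)+r\omega(r),
\]
we obtain
\begin{equation}\label{mean}
\dist(x,S)\le\kappa\, r\omega(r).
\end{equation}
This allows us to make an almost feasible map exactly feasible by averaging and projecting in turn. Corrections over a sequence of shrinking scales go back to Reifenberg \cite{rei}.

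\begin{lemma}[Correction]\label{cor}
Let the constraints have a local error bound and let $\nabla g$ be Dini continuous. Let $E$ be a subspace, $\rho$ a gauge and $Z\subset E\setminus\{0\}$. Let $u:E\to\R^s$ be {\rm C}$^1$ near $0$, with $u(0)=0$ and
\[
\dist(u(p),S)=o(\rho(p))\quad\text{as }p\to0,\ p\in Z_1 .
\]
Then there is a small map $v$, defined on a punctured neighbourhood of $0$ in $E$, such that $u(p)+v(p)\in S$ for all $p\in Z$ near $0$.

If $g\in{\rm C}^{1,1}$, $u\in{\rm C}^{1,\alpha}$ with $0<\alpha<1$, and $\dist(u,S)\le C\rho^{1+\alpha}$ on $Z_1$, then the same $v$ is $\alpha$-small.
\end{lemma}

\begin{proof}
We may replace $Z$ by its part in an arbitrarily small ball. Put $\delta_k=2^{-k-1}\rho$, and let $M_k$ be the average at the scale $\delta_k$. Start with $u_0=u$. Given $u_k$, choose a Borel map $e_k$ which vanishes outside $Z_{2^{-k}}$ and for which $u_k(p)+e_k(p)$ is a point of $S$ nearest to $u_k(p)$ when $p\in Z_{2^{-k}}$. Put $u_{k+1}=M_{k+1}(u_k+e_k)$. Then
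\begin{equation}\label{sum}
u_k=M_k\cdots M_1u+\sum_{j=0}^{k-1}M_k\cdots M_{j+1}e_j .
\end{equation}

The map $M_k\cdots M_jh$ is an average of the maps $h\circ P$, where $P=P_j\circ\dots\circ P_k$ and $P_i(p)=p+\delta_i(p)\eta_i$, $|\eta_i|\le1$. The scales decrease geometrically. Hence the chain rule gives, near $0$ and uniformly in $j$, $k$ and $\eta_i$,
\[
|P(p)-p|\le\rho(p),\qquad\|\nabla P\|\le2,\qquad\|\nabla^2P\|\le C/\rho .
\]
Appending the factor $P_{k+1}$ changes $P$ and $\nabla P$ by $O(2^{-k})$. So each term of (\ref{sum}) converges locally in C$^1$ away from $0$ as $k\to\infty$. Applying (\ref{avg}) to $M_{j+1}e_j$, we also get
\begin{equation}\label{term}
\|\nabla^iM_k\cdots M_{j+1}e_j(p)\|\le C\delta_j(p)^{-i}\sup_{\Ball_E(p,2\rho(p))}|e_j|,\qquad i=0,1,2.
\end{equation}

Let $N=2\sup\|\nabla u\|+1$. We prove by induction that, for $k\ge1$,
\begin{equation}\label{ind}
\|\nabla u_k\|\le N,\qquad|e_k|\le C_*\delta_k\,\omega(\delta_k),
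\end{equation}
where $C_*$ depends only on $N$ and $\kappa$. Suppose that this holds for the smaller positive indices. Since $e_0=o(\rho)$, estimate (\ref{term}) bounds the gradient of the sum in (\ref{sum}) by
\begin{equation}\label{dini}
o(1)+CC_*\sum_{j\ge1}\omega(\delta_j(p)).
\end{equation}
By the Dini condition this tends to $0$ with $p$. So it is at most $1$ if $Z$ lies in a sufficiently small ball, whose size does not depend on $k$. This gives the first inequality. We may assume in the same way that $|e_{k-1}|\le\delta_k/2$.

Let $p\in Z_{2^{-k}}$. The ball $\Ball_E(p,\delta_k(p))$ lies in $Z_{2^{1-k}}$. On this ball the values of $u_{k-1}+e_{k-1}$ belong to $S$ and are within $(N+1)\delta_k(p)$ of $u_{k-1}(p)$. Their mean is $u_k(p)$. Now (\ref{mean}) and the subadditivity of $\omega$ give the second inequality in (\ref{ind}).

The bounds (\ref{term}) with $i=0,1$ are summable over $j$. Hence $u_k$ converges locally in C$^1$, away from $0$, to a map $u+v$. By (\ref{ind}), this map sends $Z$ into $S$. The sum in (\ref{sum}) is small, uniformly in $k$, by (\ref{term})--(\ref{dini}). To estimate $M_k\cdots M_1u-u$ near $p$, subtract from $u$ its first-order Taylor polynomial at $p$, which every $M_i$ reproduces. The bounds on $P$ then show that this difference is small, and $\alpha$-small if $u\in{\rm C}^{1,\alpha}$, uniformly in $k$. Thus $v$ is small.

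Under the additional assumptions, the term with $j=0$ is $\alpha$-small by (\ref{term}). For $j\ge1$ we have $|e_j|\le C\delta_j^2$. The corresponding term is $O(\delta_j^2)$, its gradient is $O(\delta_j)$, and its second derivative is $O(1)$. So the $\alpha$-H\"older constant of its gradient on $\Ball_E(p,\rho(p))$ is $O(\delta_j(p)^{1-\alpha})$. These bounds are summable, and $v$ is $\alpha$-small.
\end{proof}

For the rest of the section we assume that $L\ne\{0\}$, the other case being trivial. We fix $e\in L$ with $\Ball_V(e,6)\subset L$.

\begin{theorem}\label{eb}
Let the constraints have a local error bound and let $\nabla g$ be Dini continuous.

{\rm (a)} There is a chart $\Phi$ such that
\begin{equation}\label{incl}
\Phi(p)\in S\quad\text{for all }p\in L\text{ near }0 .
\end{equation}

{\rm (b)} Let $g$ also satisfy {\rm (Q)}. Let $\zeta$ be any continuous map, positively homogeneous of degree two, such that
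\begin{equation}\label{zz}
a_i\zeta(d)+q_i(d)\le0\quad\text{for all }d\in L,\ i=1,\dots,m .
\end{equation}
The map $\zeta_0$ is one of them. Then there is an admissible chart with second-order term $\zeta$ which satisfies {\rm (\ref{incl})} and in which the Zangwill CQ holds in every direction $d\in L$.

{\rm (c)} If $g\in{\rm C}^3$ and $\zeta=\zeta_0$, the chart in {\rm (b)} can be chosen of class {\rm C}$^{1,\alpha}$ for all $\alpha<1/2$.
\end{theorem}

\begin{proof}
(a) The error bound gives $\dist(y,S)=o(|y|)$ on $L$. For any gauge $\rho$, small nonzero $p\in L$ and $p'\in\Ball_V(p,\rho(p))$, we have
\begin{equation}\label{push}
p'+\rho(p')e=p+\rho(p')\Big(e+\frac{p'-p}{\rho(p')}\Big)\in L .
\end{equation}
Choose $\rho$ so that $\sup\{\dist(y,S)\mid y\in L,\ |y|\le2|p|\}=o(\rho(p))$. Apply Lemma \ref{cor} with $E=V$, $Z=L\setminus\{0\}$ and $u(p)=p+\rho(p)e$. The required chart is $\Phi(y)=y+\rho(y)e+v(\pi_Vy)$.

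(b) Let $\mu\geqq0$ and $\sum\mu_ia_i=0$. By (Q), $\sum\mu_iq_i(x)\le o(|x|^2)$ on $S$. By the first-order Abadie CQ, $\sum\mu_iq_i(d)\le0$ for $d\in L$. Farkas' lemma gives $q(d)\in\mathcal P$, so $\zeta_0$ satisfies (\ref{zz}).

Now let $\zeta$ satisfy (\ref{zz}), and take $\Phi_0$ from Lemma \ref{pre}. With $\tilde q_i=q_i+a_i\zeta$ we have
\begin{equation}\label{exp}
g_i(\Phi_0(y))\le a_iy+\half\tilde q_i(y)+\varepsilon_0(|y|)|y|^2,
\end{equation}
where $\varepsilon_0$ is nondecreasing and tends to $0$ at $0$. Let $\omega_0$ be the modulus of continuity of $\tilde q$ on the ball of radius $2$. Put
\[
\varepsilon(r)=\kappa\big(\varepsilon_0(r)+\omega_0(\sqrt r)\big),\qquad
G=\{y\mid\dist(\Phi_0(y),S)\le\varepsilon(|y|)|y|^2\}.
\]
By (\ref{zz}), (\ref{exp}) and the error bound, $G$ contains all small points of $L$.

Let $d\in L$ be a unit vector and let $z$ range over a bounded part of $B(d)-\zeta(d)$. Then $y=td+\half t^2z$ lies in $G$ for small $t$, uniformly in $z$. Indeed, the right side of (\ref{exp}) is negative for $i\notin K(d)$. For $i\in K(d)$,
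\[
a_iy+\half\tilde q_i(y)\le\half t^2\big(\tilde q_i(d+\half tz)-\tilde q_i(d)\big)\le\omega_0(\sqrt{|y|})\,|y|^2 .
\]

Choose a gauge $\rho=o(|y|^2)$ with $\varepsilon(2|y|)|y|^2=o(\rho(y))$. The chart $\Phi_1(y)=\Phi_0(y+\rho(y)e)$ is admissible with second-order term $\zeta$. Let $\E$ consist of all $E(d)$, $d\in L$. For $E\in\E$ put
\[
Z^E=\{p\in E\setminus\{0\}\mid p'+\rho(p')e\in G\text{ for all }p'\in\Ball_E(p,\rho(p))\}.
\]
Lemma \ref{cor}, applied to the restriction of $\Phi_1$ to $E$ and to $Z^E$, gives small maps $v_E$. Lemma \ref{glue} then gives an admissible chart $\Phi$ with second-order term $\zeta$.

By (\ref{push}), $Z^V$ contains all small nonzero points of $L$. This proves (\ref{incl}), and with it the Zangwill CQ for $d=0$. Let $d\in L$ be a unit vector and let $z$ be a relative interior point of $B(d)-\zeta(d)$. Since $e\in E(d)$ and $\rho=o(|y|^2)$, the point $td+\half t^2z$ belongs to $Z^{E(d)}$ for small $t$. By Remark \ref{gen}, $A_\Phi(d)$ is dense in $B_\Phi(d)$. The other nonzero directions follow by homogeneity.

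(c) Now the error term in (\ref{exp}) is $O(|y|^3)$ and $\tilde q$ is locally Lipschitz. So the two properties of $G$ hold with $\varepsilon(r)=r|\log r|$. Take $\rho(y)=|y|^2/|\log|y||$. Then $\Phi_1\in{\rm C}^{1,1/2}$, and $\varepsilon(2|y|)|y|^2=O(\rho^{1+\alpha})$ for every $\alpha<1/2$. The H\"older parts of Lemmas \ref{cor} and \ref{glue} apply.
\end{proof}

\begin{remark}
Part (a) also holds for a constraint $g(x)\in D$ with $D$ closed and convex, for instance a semidefinite constraint. The gradient is again assumed Dini continuous, the error bound reads $\dist(x,S)\le\kappa\dist(g(x),D)$, and $L$ is the preimage under $\nabla g(0)$ of the tangent cone to $D$ at $g(0)$. The proof used only (\ref{mean}), the convexity of $L$, and the relation $\dist(y,S)=o(|y|)$ on $L$. All three remain true. On the other hand, the Abadie CQ alone does not give (\ref{incl}). For $g(x)=x_1^4-x_2^2$ we have $T(0)=L=\R^2$, but $S$ is not a neighbourhood of $0$.
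\end{remark}

If no second-order property is required, the chart can be made smoother.

\begin{theorem}\label{gold}
Let $g\in{\rm C}^{1,1}$ and let the constraints have a local error bound.

{\rm (a)} For every $\alpha<1$ the first-order Zangwill CQ holds in some chart of class {\rm C}$^{1,\alpha}$.

{\rm (b)} There is a chart of class {\rm C}$^{1,\alpha}$ with $\alpha=(\sqrt5-1)/2$ which satisfies {\rm (\ref{incl})}.
\end{theorem}

\begin{proof}
Put $I_0=K_0(0)$. Thus $a_i$ vanishes on $V$ exactly when $i\in I_0$. For $p\in V$ let $H(p)=\{w\in V^\perp\mid p+w\in S\}$. Consider the closed convex set
\[
D=\{p\in V\mid a_ip+N|p|^2\le0,\ i\notin I_0\},
\]
where the constant $N$ will be chosen below.

1) We claim that, for small $p\in D$ and $w\in V^\perp$ with $|w|\le4C_1|p|^2$,
\begin{equation}\label{fib}
\dist(w,H(p))\le2\kappa r,\qquad r=\max\big(\{0\}\cup\{g_i(p+w)\mid i\in I_0\}\big).
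\end{equation}
We have $r=O(|p|^2)$, so $|w|+2\kappa r\le C_2|p|^2$ with $C_2$ independent of $N$. Choose $N$ so large that $g_i(p+w')\le0$ whenever $i\notin I_0$, $p\in D$ is small and $|w'|\le C_2|p|^2$.

The error bound gives a point $p'+w_1\in S$, with $p'\in V$ and $w_1\in V^\perp$, within $\kappa r$ of $p+w$. For $i\in I_0$ the derivative of $g_i$ along $V$ at $x$ is $O(|x|)$. Therefore
\[
g_i(p+w_1)\le C|p|\kappa r\le r/2 .
\]
Repeat the step from $w_1$. The iterates stay within $2\kappa r$ of $w$ and converge to a point of $H(p)$. This proves (\ref{fib}). In particular $H(p)\neq\emptyset$.

2) For small $p,p'\in D$, the Hausdorff distance between $H(p)$ and $H(p')$ is at most $C(|p|+|p'|)|p-p'|$. If one of the norms exceeds twice the other, this follows from (\ref{flat}). Otherwise apply (\ref{fib}) to $w\in H(p')$, for which $r\le C|p||p-p'|$, and then exchange $p$ and $p'$.

The Steiner point of a compact convex set belongs to the set and is Lipschitz with respect to the Hausdorff distance \cite{sch}. For small $p\in V$, let $\hat p$ be the point of $D$ nearest to $p$, and let $c(p)$ be the Steiner point of the convex hull of $H(\hat p)$. Then $c(0)=0$ and
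\[
|c(p)-c(p')|\le C(|p|+|p'|)|p-p'| .
\]

3) It suffices to consider $1/2<\alpha<1$. Take the gauge $\rho(p)=|p|^{1/\alpha}$; note that $|p|^2=o(\rho(p))$. Put $u(p)=p+Mc(p)$, with the average in $V$ at the scale $\rho$. By (\ref{avg}), applied to $c-c(p)$,
\[
\|\nabla Mc\|\le C|p|=C\rho^\alpha,\qquad\|\nabla^2Mc\|\le C\rho^{\alpha-1}.
\]
Hence $u\in{\rm C}^{1,\alpha}$. Let $Z=\{p\ne0\mid\Ball_V(p,5\rho(p))\subset L\}$. Near $0$ we have $Z_3\subset D$, because $|p|^2=o(\rho)$. So for $p\in Z_1$ the point $u(p)$ is a mean of points of $S$ lying within $C\rho(p)$ of it. By (\ref{mean}), $\dist(u,S)\le C\rho^2$ on $Z_1$.

Lemma \ref{cor} gives an $\alpha$-small map $v$. The chart
\[
\Phi(y)=y+(Mc+v)(\pi_Vy)
\]
is of class C$^{1,\alpha}$ and maps all small points of $Z$ into $S$. If $d\ne0$ is a relative interior point of $L$, then $td\in Z$ for small $t$. This proves (a).

For $\alpha=(\sqrt5-1)/2$ we have $1/\alpha=1+\alpha$. So the chart $y\mapsto y+\rho(y)e$ is also of class C$^{1,\alpha}$. It maps the small nonzero points of $L$ into $Z$. Its composition with $\Phi$ proves (b).
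\end{proof}

\section{Exactness of the smoothness exponents}\label{s5}

Write the points of $\R^5$ as $(\tau,v,w)$ with $v\in\R^3$. Consider the nine constraints
\begin{equation}\label{ex}
-\tau\le0,\quad\pm v_1\pm v_2-v_3\le0,\quad\pm\tau v_1-w\le0,\quad w-\tau v_3\pm\tau v_2\le0 .
\end{equation}
With $\Gamma=\{v\mid|v_1|+|v_2|\le v_3\}$, the feasible set is given by
\[
\tau\ge0,\qquad v\in\Gamma,\qquad\tau|v_1|\le w\le\tau(v_3-|v_2|),
\]
and $L=[0,\infty)\times\Gamma\times\{0\}$. The example rests on the classical failure of the Riesz interpolation property for a cone over a square: no affine function lies between $|v_1|$ and $v_3-|v_2|$ on $\Gamma$.

\begin{theorem}\label{sharp}
The constraints {\rm (\ref{ex})} have a local error bound, and so satisfy the Abadie CQ in all directions. Nevertheless:

{\rm (a)} the first-order Zangwill CQ holds in no chart of class {\rm C}$^{1,1}$;

{\rm (b)} no chart of class {\rm C}$^{1,\alpha}$ with $\alpha>(\sqrt5-1)/2$ satisfies {\rm (\ref{incl})};

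{\rm (c)} the Zangwill CQ in the direction $(1,0,0)$ holds in no admissible chart of class {\rm C}$^{1,\alpha}$ with $\alpha>1/2$.
\end{theorem}

\begin{proof}
Suppose that a point near $0$ violates the constraints by at most $r$. Changing $(\tau,v)$ by $O(r)$, we get $\tau\ge0$ and $v\in\Gamma$. The interval allowed for $w$ is then nonempty and lies within $O(r)$ of $w$. This is the error bound.

Put $b^1=(1,0,1)$, $b^2=(-1,0,1)$, $b^3=(0,1,1)$ and $b^4=(0,-1,1)$. Then $b^1+b^2=b^3+b^4$. Both $|v_1|$ and $v_3-|v_2|$ equal $1$ at $b^1,b^2$, and both equal $0$ at $b^3,b^4$. Let $\Phi$ be a chart of class C$^{1,\alpha}$, $0<\alpha\le1$, and let $\varphi$ be its last coordinate. Put $y^j=(t,rb^j,0)$. Taylor's formula at the common midpoint of $[y^1,y^2]$ and $[y^3,y^4]$ gives
\begin{equation}\label{four}
\varphi(y^1)+\varphi(y^2)-\varphi(y^3)-\varphi(y^4)\le Cr^{1+\alpha}.
\end{equation}

(a) Let $\alpha=1$ and $h_t(d)=t^{-2}\varphi(td)$. For $d=(\tau,v,0)\in A_\Phi(0)$, feasibility of $\Phi(td)$ gives
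\[
\tau|v_1|-o(1)\le h_t(d)\le\tau(v_3-|v_2|)+o(1),\qquad t\to+0 .
\]
Since $\nabla\varphi(0)$ vanishes on $V$, the functions $h_t$ are uniformly Lipschitz on bounded subsets of $V$. If $A_\Phi(0)$ is dense in $L$, these inequalities therefore hold for every $d\in L$. Apply them to $d=(1,\varepsilon b^j,0)$, and use (\ref{four}) with $r=\varepsilon t$. We get $2\varepsilon\le C\varepsilon^2$ for all $\varepsilon>0$, which is impossible.

(b) We have $|\Phi(y)-y|\le C|y|^{1+\alpha}$. Take $r=Nt^{1+\alpha}$, with $N$ so large that $|\Phi(y^j)-y^j|\le r/10$ for small $t$. Suppose that (\ref{incl}) holds. For small $t$, feasibility of $\Phi(y^j)$ gives
\[
\varphi(y^j)\ge(0.9t)(0.9r),\quad j=1,2,\qquad\varphi(y^j)\le(1.1t)(0.2r),\quad j=3,4 .
\]
By (\ref{four}), $tr\le Cr^{1+\alpha}$. Thus $t\le Ct^{\alpha(1+\alpha)}$ for all small $t$, and $\alpha(1+\alpha)\le1$.

(c) For $d=(1,0,0)$ we have $B(d)=\R\times\Gamma\times\{0\}$. Let $\Phi$ be admissible with second-order term $\zeta$, and suppose that $A'=A_\Phi(d)+\zeta(d)$ is dense in $B(d)$. For $z\in V$ put
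\[
h_t(z)=2t^{-3}\varphi\big(td+\half t^2(z-\zeta(d))\big).
\]
On bounded sets, $h_t$ differs by $O(t^{2\alpha-1})=o(1)$ from an affine function $\tilde h_t$. For $z=(\tau,v,0)\in A'$, feasibility gives
\[
|v_1|-o(1)\le h_t(z)\le v_3-|v_2|+o(1).
\]
The affine hull of $A'$ is $V$. Hence the functions $\tilde h_t$ stay bounded, and a subsequence converges to an affine function. This function lies between $|v_1|$ and $v_3-|v_2|$ on $A'$, and therefore on $B(d)$. Its values at the points $(0,b^j,0)$ are $1,1,0,0$. This contradicts $b^1+b^2=b^3+b^4$.
\end{proof}

\section{Second-order KKT conditions and reduction to linear constraints}\label{s6}

For regular equality constraints, the Hessian of the Lagrange function on the tangent space is the Hessian of the objective in a parametrization of the feasible set. Theorem \ref{eb} gives a counterpart for degenerate inequalities, where the multipliers depend on the direction. Put
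\[
\Lag=\sum_{j=1}^n\lambda_jf_j+\sum_{i=1}^m\mu_ig_i,\qquad F(x)=\max_j\big(f_j(x)-f_j(0)\big).
\]
Let $\Lambda$ be the set of all $(\lambda,\mu)\geqq0$ with $\sum\lambda_j=1$ and $\nabla\Lag(0)=0$. Under the first-order Abadie CQ it is nonempty whenever $0$ is a weak local Pareto minimizer.

\begin{theorem}[Reduction]\label{red}
Let $f$ and $g$ be {\rm C}$^1$ maps satisfying {\rm (Q)}. Let $\nabla g$ be Dini continuous, let the constraints have a local error bound, and let $\Lambda\ne\emptyset$. Then there is an admissible chart $\Phi$ which satisfies {\rm (\ref{incl})}, in which the Zangwill CQ holds in all directions of $L$, and for which
\begin{gather}
\max_j\,(f_j\circ\Phi)''(0,d)=\max_{(\lambda,\mu)\in\Lambda}\Lag''(0,d)\quad\text{for all }d\in L,\label{r1}\\
\liminf_{x\to0,\ x\in S\setminus\{0\}}\frac{F(x)}{|x|^2}
=\liminf_{p\to0,\ p\in L\setminus\{0\}}\frac{F(\Phi(p))}{|p|^2}.\label{r2}
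\end{gather}
Thus {\rm (VP)} has the same constant of quadratic growth as the problem of minimizing $f\circ\Phi$ over the polyhedral cone $L$.
\end{theorem}

\begin{proof}
For $d\in L$ consider the linear program of minimizing $\gamma$ over $(z,\gamma)$ subject to
\[
\nabla f_j(0)z+f_j''(0,d)\le\gamma,\quad j=1,\dots,n,\qquad a_iz+q_i(d)\le0,\quad i=1,\dots,m .
\]
It is feasible because $\zeta_0$ satisfies (\ref{zz}). Its dual is the maximization problem in (\ref{r1}), which is feasible by assumption. So both have solutions and the same value.

The value is a continuous piecewise linear function of the right-hand sides. Adding it as a bound on $\gamma$, we see that the optimal solution of least norm is continuous in $d$ and positively homogeneous of degree two. Let $\zeta(d)$ be its $z$-part. Extend $\zeta$ to $\R^s$ by composing with the metric projection onto $L$. Theorem \ref{eb}(b) gives $\Phi$, and (\ref{chain}) gives (\ref{r1}).

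By (\ref{incl}), the left side of (\ref{r2}) does not exceed the right side. Conversely, let $x_k\in S\setminus\{0\}$, $x_k\to0$, $x_k/|x_k|\to d$ and $F(x_k)/|x_k|^2\to\beta<+\infty$. Then $d\in L$ and $\nabla f_j(0)d\le0$ for all $j$. For every $(\lambda,\mu)\in\Lambda$,
\[
F(x_k)\ge\Lag(x_k)-\Lag(0)=\half|x_k|^2\big(\Lag''(0,d)+o(1)\big).
\]
Therefore, by (\ref{r1}),
\[
\beta\ge\half\max_j\,(f_j\circ\Phi)''(0,d)\ge\limsup_{t\to+0}t^{-2}F(\Phi(td)).\qedhere
\]
\end{proof}

\begin{remark}
Second-order necessary conditions under CQ of Abadie type are known \cite{agh,xia}, and we do not claim them as new. Theorem \ref{tame} shows that, for subanalytic constraints satisfying (Q) and C$^1$ objectives with second-order directional derivatives, they already follow from \cite[Theorem 1]{iva}, applied to $f\circ\Phi$ and $g\circ\Phi$. By Theorem \ref{sharp}, this deduction cannot in general be made with C$^{1,1}$ charts. Two cases are not treated here: the endpoint $\alpha=1/2$ in Theorems \ref{tame}(b) and \ref{eb}(c), and Theorem \ref{eb} for gradients which are not Dini continuous.
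\end{remark}

\end{document}
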